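# Choosing the Hierarchy in Information-Sharing Dec-POMDPs: An Interactive-Proof Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

When the players of a Dec-POMDP share information along a chain of command, a single-stage subgame can be solved in time linear in its size $N$. That result takes the chain as given. This paper asks how hard it is to choose the chain. We prove that trying all $n!$ chains is essentially optimal, even for extremely coarse approximation. Under the strong exponential time hypothesis, for all $\varepsilon,\delta\in(0,1)$, no algorithm running in time $O((n!)^{1-\varepsilon})$ can tell whether some chain has value $1$ or every chain has value at most $2^{-n^{1-\delta}}$. This holds when each player observes one fair bit and has two actions. The gap is nearly the largest possible, because $(n!)^{1-\varepsilon}$ evaluations secure a fraction $2^{-\lceil\varepsilon n\rceil}$ of the optimum. We also give two polynomial-time methods. A greedy chain retains a fraction $2^{-(1-1/e)n}$ of the centralized value of such games. A chain that is rerouted according to the observations can be optimized exactly in $O(nN^{1.161})$ operations, and is at least as good as every fixed chain.

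---

Planning for a team whose members see different things is difficult. Finite-horizon decentralized partially observable Markov decision processes (Dec-POMDPs) are NEXP-complete (Bernstein et al., 2002), and one simultaneous decision by two players is already NP-hard (Tsitsiklis & Athans, 1985).

Sharing information can remove part of this difficulty. Xie et al. (2020) studied two players, one of whom knows everything the other knows. Kao et al. (2022) and Liu & Zhang (2023) used related structures for learning. Peralez et al. (2024) considered hierarchical information sharing (HIS), in which $n$ players form a line and each has the information of everyone below. They showed that a single-stage subgame then becomes a perfect-information extensive-form game, which backward induction solves.

The line is often a design decision, as with the order of vehicles in a platoon. Related ordering questions have been studied for tandem detection (Papastavrou & Athans, 1992) and optimal stopping (Agrawal et al., 2020). We know of no work on the complexity of selecting the hierarchy under HIS. Since a subgame's table already has exponentially many entries in $n$, one might expect a polynomial-time algorithm. Dynamic programming over subsets gives one for a similar problem, ordering the variables of a decision diagram from a truth table (Friedman & Supowit, 1990).

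The closest lower bounds concern constraints on permutations. Building on Lokshtanov et al. (2011), Kim & Gonçalves (2013) and Casares et al. (2024) excluded $2^{o(n\log n)}$-time exact algorithms under the exponential time hypothesis. Their bounds give neither the constant in the exponent nor a large approximation gap.

Our main result gives both for the choice of a hierarchy. The proof stores almost $n\log n$ bits in the order of the players. A vanishing fraction of the team then plays an interactive proof that these bits encode a satisfying assignment. The chain also determines who sees what during this proof, so the payoff must enforce both the timing of the proof and truthful reports about the chain.

## 1. Background

This section formulates the selection problem and bounds the effect of moving a player.

**Notations.** We write $[n]=\{1,\dots,n\}$. Logarithms are binary unless stated otherwise, and bits are added in $\mathbb F_2$. For a set $S$ of players, $o^S=(o^i)_{i\in S}$.

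### 1.1 Single-Stage Formulation

Player $i$ has its own observation $o^i\in O^i$, before any sharing, and takes an action $u^i\in U^i$. Each of these sets has between $2$ and $q$ elements. A *game* is a table $w(o,u)\ge0$ with $N=\prod_i|O^i||U^i|$ entries. In the notation of Peralez et al. (2024), the subgame with occupancy state $s_\tau$ and action-value function $\beta_\tau$ has table
$$w(o,u)=\sum_x s_\tau(x,o)\,\beta_\tau(x,o,u).$$

A *chain* is a total order $\prec$ on the players. We say that $i$ is *below* $j$ if $i\prec j$. A decision rule $a^j$ may depend on $(o^i)_{i\preceq j}$, which also determines the actions of the players below $j$. Define
$$V(\prec)=\max_a\sum_o w(o,a(o)),\qquad V^*=\max_\prec V(\prec),\qquad V^{\rm cen}=\sum_o\max_u w(o,u).$$

A game is *binary* if observations are independent fair bits, actions are bits, and $w=2^{-n}f$ for a payoff $f(o,u)\in\{0,1\}$. Then $N=4^n$, and values are winning probabilities.

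Every binary game is an undiscounted two-stage Dec-POMDP of size $2^{O(n)}$. The first stage pays nothing, draws a uniform state $x\in\{0,1\}^n$, and shows $x_i$ to player $i$. The second stage pays $f(x,u)$. Our lower bound therefore applies to choosing the hierarchy of a Dec-POMDP.

### 1.2 Limitations of a Prescribed Hierarchy

For the chain $p_1\prec\dots\prec p_n$, the backward induction of Peralez et al. (2024) reads
$$V(\prec)=\sum_{o^{p_1}}\max_{u^{p_1}}\ \cdots\ \sum_{o^{p_n}}\max_{u^{p_n}}\ w(o,u). \tag{1}$$
It takes $O(N)$ operations, so exhaustive search finds the best chain in $O(n!\,N)$ operations. The choice matters: two chains of a binary game can differ by a factor $2^{n-1}$ (Section 4). The effect of each individual player is bounded, however.

**Lemma 1.1.** *If two chains $\prec$ and $\prec'$ agree outside a set $D$ of players, then $V(\prec')\ge q^{-|D|}V(\prec)$.*

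*Proof.* We can move the players of $D$ one at a time, so consider one player $p$ and an optimal rule $a$ for $\prec$. If $p$ moves down, nobody else loses information. Let $p$ act uniformly at random and let the others keep their rules. If $p$ moves up, the players it overtakes lose only $o^p$. Let them replace it by a common uniform guess.

In both cases, for every $o$, the team plays $a(o)$ with probability at least $1/q$. Since $w\ge0$, some fixed outcome of the random choice has value at least $V(\prec)/q$. ∎

We investigate the following question.

> *Can a good chain of command be found substantially faster than by evaluating every chain?*

## 2. Choosing the Chain of Command

This section answers the question by a reduction from satisfiability.

A *branching program* is an acyclic graph with a start node and an accepting sink. Each non-sink node reads one Boolean variable and has one successor for each value. The program is *satisfiable* if some assignment leads to the accepting sink. CNF formulas have branching programs of linear size.

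**Theorem 2.1.** *Let $c>0$ and $\delta\in(0,1)$. Suppose an algorithm distinguishes, in time $O((n!)^c)$, between binary games with*
$$V^*=1\qquad\text{and}\qquad V^*\le 2^{-n^{1-\delta}}.$$
*Then, for all fixed $K$ and $\varepsilon>0$, satisfiability of branching programs with $m$ variables and at most $m^K$ nodes is decidable in time $O(2^{(c+\varepsilon)m})$.*

The strong exponential time hypothesis (SETH) states that no single $c<1$ allows $k$-SAT to be solved in time $O(2^{cm})$ for every $k$ (Impagliazzo & Paturi, 2001). It therefore forces $c\ge1$ in Theorem 2.1, as does the weaker assumption that no such $c$ exists for polynomial-size branching programs.

The exponential time hypothesis states that 3-SAT has no $O(2^{cm})$-time algorithm for some $c>0$. It already implies that the selection problem has complexity $N^{\Theta(\log\log N)}$. By (1), these bounds also apply to finding a chain of value above $2^{-n^{1-\delta}}$ when a perfect chain is promised.

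We fix parameters for the rest of the section. Choose an integer $d>3/\delta$ and a rational $\rho\in(0,1)$ with $c\rho^{-d}<c+\varepsilon$. For an integer $B\ge2$, put
$$b=\lfloor\rho B\rfloor,\qquad M=B^d,\qquad t=\lfloor\log(M/\log^3M)\rfloor,\qquad \lambda=B^{d-3}.$$
Given a program $\Pi$ with $m$ variables, take the least $B$ with $tb^d\ge m$. Then
$$M\log M=(1+o(1))\,\rho^{-d}m. \tag{2}$$
We assume $m$ is large. Hidden constants may depend on $K$, $d$ and $\rho$.

### 2.1 From Branching Programs to Audits

We first need an interactive proof about a word $y\in(\{0,1\}^t)^M$ that is fixed in advance. In each round the prover sends a message, and then the verifier tosses public fair coins. All lengths are fixed and may be zero.

**Lemma 2.2** (Proof in Appendix A). *From $\Pi$ one can construct, in time $2^{o(M)}$, such a protocol with a polynomial-time verifier, $O(\log^2M)$ rounds, and $O(B^2)$ message bits and coins. At the end, the verifier reads a single symbol $y_p$. The position $p$ depends only on the coins and takes each value with probability at most $2^d/M$. Moreover:*

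1. *If $\Pi$ is satisfiable, some word and some prover make the verifier always accept.*
2. *Otherwise, for every word and every prover, the verifier rejects with probability at least a constant $\eta>0$.*

We call this protocol an *audit*. It is an interactive PCP in the sense of Kalai & Raz (2008), assembled from known techniques. In particular, the use of tensor codes to keep the word almost as short as the witness is due to Ron-Zewi & Rothblum (2020).

**Lemma 2.3** (Proof in Appendix B). *Let $\Pi$ be unsatisfiable. Run $\lambda$ audits of a fixed word $y$ in parallel, with independent coins and any prover. With probability $1-2^{-\Omega(\lambda)}$, the audits that reject $y$ read at least $\eta\lambda/4$ distinct positions.*

A payoff table cannot read the chain, so in our game the team will report the queried symbols itself. Lemma 2.3 says that it must then misreport many of them.

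### 2.2 From Words to Chains

Earlier permutation lower bounds store a symbol by placing an element between separators (Kim & Gonçalves, 2013). This is too fragile here. By Lemma 1.1, a team can simulate moving a separator at the cost of a factor two, and that could change many symbols at once. We use binary search with replicated separators, so that each separator serves few symbols.

There are $M$ players called *holders*, one for each position of $y$. Give each holder $p$ a label $\ell(p)\in\{0,1\}^t$, using each label at most $G=\lceil M/2^t\rceil$ times. There are also $t2^t=o(M)$ players called *markers*, indexed by $[t]\times\{0,1\}^t$.

For $z\in\{0,1\}^t$, the *path* of $(p,z)$ consists of the markers
$$\mu_j(p,z)=\bigl(j,\ z_1\cdots z_{j-1}\,\ell_j(p)\cdots\ell_t(p)\bigr),\qquad j\in[t].$$
Every chain gives holder $p$ an *address* $z(p)$, defined one bit at a time by
$$z_j(p)=1\iff\mu_j(p,z(p))\prec p.$$
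This is well defined because $\mu_j$ uses only the first $j-1$ bits of the address.

A *mask* is a map $\xi\colon\{0,1\}^t\to\{0,1\}^t$. Under $\xi$, the chain *stores* the word $y_p=z(p)+\xi(\ell(p))$. Masks spread out the paths, as in randomized routing (Valiant & Brebner, 1981). Let $L=Gt=O(\log^4M)$.

**Lemma 2.4.** *Every word $y$ is stored by some mask and some order of the holders and markers in which each marker lies on the paths of at most $L$ holders.*

*Proof.* Any addresses can be realized. Place marker $(j,\alpha)$ at the real number with binary expansion $0.\alpha_1\cdots\alpha_{j-1}1$. Place a holder with desired address $z$ at $0.z_1\cdots z_t1$. Sort the players, breaking ties arbitrarily.

Now choose $\xi$ uniformly and use the addresses $y_p+\xi(\ell(p))$. Split the holders into $G$ classes, each with distinct labels. Fix a class and a marker $(j,\alpha)$. At most $2^{j-1}$ holders of the class have a label ending in $\alpha_j\cdots\alpha_t$. Their paths contain the marker independently, each with probability $2^{-(j-1)}$. So $t$ or more of them contain it with probability at most $1/t!$. A union bound finishes the proof, because $Gt2^t/t!<1$. ∎

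### 2.3 From Audits to Games

We build one binary game for each mask $\xi$. Run $\lambda$ audits in parallel and append a final round. In that round the prover reports the symbol to be read by each audit. The verifier then tosses one *release coin* per audit and one per marker. Let $R=O(\log^2M)$ be the total number of rounds.

Besides holders and markers, the game has two kinds of players.

- There is a *speaker* for each message bit. Its action is that bit.
- There is a *dealer* for each coin. Its observation is that coin.

Thus every pair $(o,u)$ determines a transcript, and
$$n=M+O(t2^t+\lambda B^2)=(1+o(1))M. \tag{3}$$
The speakers' observations and the dealers' actions will enforce the timing of the protocol. Put $\Delta=\lfloor\lambda/\log^{11}M\rfloor$.

**Lemma 2.5** (Proof in Appendix C). *In time $2^{O(n)}$ one can construct a matrix $A$ over $\mathbb F_2$, with a row per dealer and a column per speaker, whose $\Delta\times\Delta$ submatrices all have rank at least $\Delta/2$.*

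Let $Q$ be the set of holders queried by the audits. For $p\in Q$, the *claimed address* $\hat z(p)$ is the reported symbol plus $\xi(\ell(p))$. The payoff is $1$ exactly when the following three tests pass.

1. **Transcript test.** Audits that query the same holder receive the same report. Every audit accepts its reported symbol. Each marker lies on the claimed paths of at most $L$ holders in $Q$.
2. **Timing test.** For every $j$, each dealer $i$ of round $j$ plays $\sum_sA_{is}o^s$, where $s$ ranges over the speakers of rounds at most $j$.
3. **Address test.** For $p\in Q$ and $j\in[t]$, draw an arc from $\mu_j(p,\hat z(p))$ to $p$ if $\hat z_j(p)=1$, and the reverse arc otherwise. Every player $v$ that is a marker or a holder in $Q$ plays
$$u^v=r_v+\sum_{v'\to v}o^{v'}. \tag{4}$$
For a marker, $r_v$ is its release coin. For a holder, it is the release coin of the first audit that queries it.

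*Proof of Theorem 2.1.* We treat satisfiable programs first. For unsatisfiable programs, we bound the value of chains that respect the timing and then that of arbitrary chains.

**Step 1: satisfiable programs.** Take the word and prover of Lemma 2.2, and the mask and order of Lemma 2.4. From the bottom up, list the speakers of round $1$, the dealers of round $1$, the speakers of round $2$, and so on. Put the holders and markers on top, in the order that stores $y$.

The speakers follow the prover and report the true symbols, so the transcript test passes. Each dealer sees the observations required by the timing test. Holders and markers see every coin and can reconstruct the transcript. Every arc points upward, so they can satisfy (4). This chain has value $1$.

**Step 2: orderly chains.** From now on, let $\Pi$ be unsatisfiable and fix any mask. Call a chain *orderly* if, for every $j$, all speakers of rounds at most $j$ are below all dealers of round $j$. Fix an orderly chain and any decision rules. Let $y$ be the stored word.

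A speaker of round $j$ sees no coin of round $j$ or later. Conditionally on the observations of all non-dealers, the speakers therefore form a legitimate prover. Call $p\in Q$ *misreported* if $\hat z(p)\ne z(p)$. If the transcript test passes, every audit that rejects $y$ queries a misreported holder. By Lemma 2.3, the probability of passing it with fewer than $\eta\lambda/4$ misreported holders is $2^{-\Omega(\lambda)}$.

For the remaining event we use a different conditioning. Fix all coins except the release coins, and all observations at or below the highest speaker. This determines the messages, the set $Q$ and the arcs. No release coin is fixed, because the chain is orderly. Suppose the transcript test passes and at least $\eta\lambda/4$ holders are misreported.

For a misreported holder, consider the first bit where its claimed and true addresses differ. Both paths use the same marker at that bit, so the corresponding arc points downward. Call the head of this arc *exposed*. Different holders give different arcs, and each player meets at most $L$ arcs. Hence at least $\eta\lambda/(4L)$ players are exposed.

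For an exposed player $v$, let $\operatorname{top}(v)$ be the highest player whose observation occurs on the right of (4). It is above $v$, because of the downward arc. It is above every speaker, because of the release coin. It is a holder, a marker or a release dealer, so its observation has not been fixed.

Each observation occurs in at most $L$ of the equations (4), and at most once in each. We can therefore select at least $\eta\lambda/(4L^2)$ exposed players with distinct values of $\operatorname{top}(v)$.

Reveal the unfixed observations from the bottom up. Just before $\operatorname{top}(v)$ is reached, the action $u^v$ and all other terms of its equation are determined. That equation then holds with conditional probability $1/2$. Consequently, every orderly chain has value at most
$$2^{-\Omega(\lambda)}+2^{-\eta\lambda/(4L^2)}=2^{-\Omega(\lambda/\log^8M)}. \tag{5}$$

**Step 3: arbitrary chains.** Suppose first that, for some $j$, there are $\Delta$ dealers of round $j$ that all lie below each of $\Delta$ speakers of rounds at most $j$. Fix all observations except those of these speakers. The actions of these dealers are then determined. The timing test imposes an affine system of rank at least $\Delta/2$ on the unfixed bits, so the value is at most $2^{-\Delta/2}$.

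Otherwise, select players as follows for each round $j$. If the round has fewer than $\Delta$ dealers, select them all. If not, select its lowest $\Delta$ dealers, together with the speakers of rounds at most $j$ that lie above all $\Delta$ of them. There are fewer than $\Delta$ such speakers.

Move all selected speakers to the bottom and all selected dealers to the top. The resulting chain is orderly, and at most $2R\Delta=O(\lambda/\log^9M)$ players have moved. By Lemma 1.1 and (5), the original chain has value at most
$$2^{O(\lambda/\log^9M)}\cdot2^{-\Omega(\lambda/\log^8M)}\le2^{-\Delta/2}.$$
Since $\lambda=M^{1-3/d}$ and $3/d<\delta$, we have $\Delta/2\ge n^{1-\delta}$. Thus $V^*\le2^{-n^{1-\delta}}$ for every mask.

**Step 4: running time.** There are $2^{t2^t}=2^{o(n)}$ masks, and each table can be written in time $2^{O(n)}$. Run the assumed algorithm on all of them, stopping each run at its time bound. It reports value $1$ for some mask if and only if $\Pi$ is satisfiable. By (2) and (3), the total time is
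$$2^{O(n)}(n!)^c\le2^{(c\rho^{-d}+o(1))m}=O(2^{(c+\varepsilon)m}).\qquad∎$$

## 3. Avoiding Exhaustive Search

This section describes what remains possible for a single-stage game. The first result shows that the gap in Theorem 2.1 cannot be made much larger.

**Theorem 3.1.** *For $\varepsilon\in(0,1)$, at most $(n!)^{1-\varepsilon}$ evaluations of (1) find a chain of value at least $q^{-\lceil\varepsilon n\rceil}V^*$.*

*Proof.* Fix $\lceil\varepsilon n\rceil$ players at the bottom and try every order of the other $k$ players. There are $k!\le(n!)^{k/n}\le(n!)^{1-\varepsilon}$ such orders. One agrees with an optimal chain outside the fixed players, so Lemma 1.1 applies. ∎

For binary games, a loss of $2^{\varepsilon n}$ thus buys a power saving over $n!$. Under SETH, a loss of $2^{n^{1-\delta}}$ does not.

Every chain retains $q^{-(n-1)}V^{\rm cen}$, since all players but the top one can guess their centralized actions. Section 4 shows that a bad chain may do no better. A greedy choice improves the exponent.

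**Theorem 3.2** (Proof in Appendix D). *In every game, polynomially many arithmetic operations and logarithms suffice to find a chain with*
$$V(\prec)\ge q^{-(1-1/e)n}\,V^{\rm cen}.$$

Finally, the hardness disappears if the order need not be fixed in advance. In a *routed chain*, each player receives the observations and actions of those already visited. It adds its own observation, acts, and chooses an unvisited player to receive the record. Orders that depend on observations go back to Witsenhausen (1971).

**Theorem 3.3.** *An optimal routed chain and its decision rules can be computed in $O(nN^{\log_45})\subseteq O(nN^{1.161})$ operations. Its value is at least $V^*$.*

*Proof.* Put $W_{[n]}=w$ and, for $S\ne[n]$, define
$$W_S(o^S,u^S)=\max_{p\notin S}\ \sum_{o^p}\ \max_{u^p}\ W_{S\cup\{p\}}\bigl(o^{S\cup\{p\}},u^{S\cup\{p\}}\bigr).$$
By induction on $n-|S|$, this is the largest total weight that can be collected from the record $(o^S,u^S)$, whatever the order in which $S$ was visited. So $W_\emptyset$ is the optimal value, and the maximizers give the routing and the actions. Fixed chains are special cases.

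The recursion has $\prod_i(1+|O^i||U^i|)$ entries. This is at most $N^{\log_45}$, since $1+k\le k^{\log_45}$ for $k\ge4$. Each entry is used at most $n$ times. ∎

## 4. Examples

Three families of binary games separate the quantities above. Each has centralized value $1$, and the team wins only if all the stated requirements hold.

- **Relay.** Each player $i\ge2$ must play $o^{i-1}$.
- **Swap.** The players form pairs, and each must play its partner's observation.
- **Switch.** The players form triples. The first member's bit determines which of the other two must play the other's observation.

| Game | Worst chain | Best chain | Best routed chain |
|---|---|---|---|
| Relay | $2^{-(n-1)}$ | $1$ | $1$ |
| Swap | $2^{-n/2}$ | $2^{-n/2}$ | $2^{-n/2}$ |
| Switch | $(3/4)^{n/3}$ | $(3/4)^{n/3}$ | $1$ |

In Relay, the reversed order requires $n-1$ predictions of unseen bits. In Swap, whichever member of a pair acts first must predict one. In Switch, a fixed order of a triple requires a prediction with probability $1/2$, and (1) factorizes over the triples. A routed chain visits the first member and then orders the other two as needed.

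Swap shows that the constant $1-1/e$ in Theorem 3.2 cannot be lowered below $1/2$. Switch shows that routing can be exponentially better than every fixed chain.

## 5. Discussion

Under HIS, a given chain of command can be evaluated in linear time. Under SETH, finding a good one requires $(n!)^{1-o(1)}$ time, even when a perfect chain exists and a value just above $2^{-n^{1-\delta}}$ would be accepted. The difficulty comes from using one order for all observations, since routed chains can be optimized in polynomial time.

The lower bound concerns many players with small local alphabets. When every alphabet has $n^{\Omega(1)}$ elements, $n!$ is itself polynomial in the table size. The bound applies to multi-stage Dec-POMDPs through the embedding of Section 1.1, whereas the algorithms of Section 3 address one stage.

Two quantitative questions remain open. One is whether a fraction $2^{-\varepsilon n}$ of $V^*$ can be secured in binary games in polynomial time for every fixed $\varepsilon>0$. The other is the best constant in Theorem 3.2, which lies between $1/2$ and $1-1/e$.

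## A. Proof of Lemma 2.2

Pad assignments to $\sigma\in\mathbb F_2^{tb^d}$. A *linear claim* is an equation $\langle v,\sigma\rangle=\alpha$ over $\mathbb F_2$. We first verify linear claims with one query, using a row-combination test in the style of Ames et al. (2017). We then reduce acceptance by $\Pi$ to linear claims. The protocol always runs to the end, and rejects if any test has failed.

### A.1 Verifying Linear Claims

We use two standard facts.

- **Gilbert–Varshamov bound.** There is $\kappa=\kappa(\rho)>0$ such that, for large $B$, some injective linear map $E\colon\mathbb F_2^b\to\mathbb F_2^B$ has minimum distance at least $\kappa B$. Exhaustive search finds one in time $2^{O(B^2)}=2^{o(M)}$.
- **Small-bias vectors** (Naor & Naor, 1993). From $O(\log H)$ fair coins one can generate $v\in\mathbb F_2^H$ in polynomial time so that $\Pr\{\langle v,s\rangle=0\}\le3/4$ for every $s\ne0$.

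Define $\operatorname{Enc}_j\colon\mathbb F_2^{tb^j}\to(\mathbb F_2^t)^{B^j}$ recursively, with $\operatorname{Enc}_0$ the identity. For $j\ge1$, view the input as a matrix $X$ with $H=tb^{j-1}$ rows and $b$ columns. Apply $E$ to every row to obtain $E(X)$. Then apply $\operatorname{Enc}_{j-1}$ to each of its $B$ columns, giving $B$ blocks.

We also define $\operatorname{Dec}_j$ on all words, with $\operatorname{Dec}_0$ the identity. Given $y$, let $Y$ be the matrix whose $k$-th column is $\operatorname{Dec}_{j-1}$ of the $k$-th block. By the distance of $E$, at most one $X$ has $E(X)$ differing from $Y$ in fewer than $\kappa B/2$ columns. Let $\operatorname{Dec}_j(y)$ be this $X$, or zero if none exists.

Protocol $\mathcal P_j$ takes $4B$ linear claims, padded with trivial ones if necessary. Protocol $\mathcal P_0$ reads the single symbol and checks them. For $j\ge1$, protocol $\mathcal P_j$ proceeds as follows.

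1. The verifier adds up a uniformly random subset of the claims, obtaining $\langle v,X\rangle=\alpha$. Let $v_1,\dots,v_b\in\mathbb F_2^H$ be the columns of $v$.
2. It draws independent small-bias vectors $v_{b+1},\dots,v_{b+3B}\in\mathbb F_2^H$.
3. For each $i\le b+3B$, the prover sends $g_i\in\mathbb F_2^b$, allegedly $v_i^\top X$. The verifier tests that $\sum_{i\le b}(g_i)_i=\alpha$.
4. The verifier picks $k\in[B]$ by reducing $\lceil\log B\rceil$ coins modulo $B$. It runs $\mathcal P_{j-1}$ on block $k$ with the claims $\langle v_i,\cdot\rangle=E(g_i)_k$.

Each value of $k$ has probability between $1/(2B)$ and $2/B$. So $\mathcal P_d$ reads any given position with probability at most $2^d/M$. It uses $O(1)$ rounds and $O(B^2)$ bits. On an encoded word with true claims, the honest prover always succeeds.

We show by induction that $\mathcal P_j$ rejects with probability at least $(\kappa/16)^j$ whenever some claim is false for $\operatorname{Dec}_j(y)$. The case $j=0$ is immediate. For $j\ge1$, the claim formed in step 1 is false with probability $1/2$.

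For $J\subseteq[B]$, let $C_J$ be the restriction of the code to $J$. Call $J$ *defective* if some row of $Y$, restricted to $J$, lies outside $C_J$. In that case, some vector $\phi$ supported on $J$ is orthogonal to the code and has $Y\phi\ne0$. The event $(v_i^\top Y)_J\in C_J$ then implies $\langle v_i,Y\phi\rangle=0$. Hence, with probability at least
$$1-2^B(3/4)^{3B}\ge1/2,$$
no defective set $J$ has $(v_i^\top Y)_J\in C_J$ for all $i>b$. This event is independent of step 1.

Suppose both events occur. After step 3, let $J$ be the set of columns $k$ with $(v_i^\top Y)_k=E(g_i)_k$ for every $i$. This set is not defective, so some $X$ has $E(X)$ equal to $Y$ on $J$. There are two cases.

- Fewer than $\kappa B/2$ columns lie outside $J$. Then $X=\operatorname{Dec}_j(y)$. The codewords $E(g_i)$ and $E(v_i^\top X)$ agree on $J$, so $g_i=v_i^\top X$. The test in step 3 therefore fails.
- Otherwise, $k\notin J$ with probability at least $\kappa/4$. Then $\mathcal P_{j-1}$ receives a claim that is false for the decoding of its block.

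The rejection probability is at least $\frac12\cdot\frac12\cdot\frac\kappa4\cdot(\kappa/16)^{j-1}$, as required.

### A.2 Reducing Acceptance to Linear Claims

This part is the standard arithmetization of space-bounded computation (Shamir, 1992; Goldwasser et al., 2008).

We use the sum-check protocol of Lund et al. (1992). Let $g$ be an $h$-variate polynomial over a finite field $\mathbb F$, of degree at most two in each variable. In $h$ public-coin rounds of $O(1)$ field elements, the protocol turns a claim about $\sum_{z\in\{0,1\}^h}g(z)$ into a claim about one value of $g$. The verifier never evaluates $g$. The honest prover turns a true claim into a true claim. A false claim leads to a failed test or a false claim, except with probability at most $2h/|\mathbb F|$.

Name the nodes of $\Pi$ by $\{0,1\}^h$, where $h=O(\log m)$, adding sinks as necessary. Make each sink its own successor. Let $T_\sigma$ be the $0/1$ successor matrix on input $\sigma$. Its entries are affine in $\sigma$ over $\mathbb F_2$.

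Take the smallest field $\mathbb F$ of characteristic two with $|\mathbb F|\ge8h^2$. Let $P_i$ be the multilinear polynomial in $2h$ variables whose values on the Boolean cube are the entries of $T_\sigma^{2^i}$. The program accepts $\sigma$ exactly when $P_h(\text{start},\text{accept})=1$. Moreover,
$$P_{i+1}(\alpha,\alpha')=\sum_{z\in\{0,1\}^h}P_i(\alpha,z)\,P_i(z,\alpha'),$$
because both sides are multilinear and agree on the cube.

Start from the claim $P_h(\text{start},\text{accept})=1$. Sum-check turns a claim about $P_{i+1}(\alpha,\alpha')$ into one about $P_i(\alpha,z)P_i(z,\alpha')$ for some $z\in\mathbb F^h$. The prover then sends a polynomial of degree at most $2h$, allegedly
$$\theta\mapsto P_i\bigl((1-\theta)(\alpha,z)+\theta(z,\alpha')\bigr).$$
The verifier tests the product of its values at $0$ and $1$ against the claim. It takes the value at a uniform $\theta\in\mathbb F$ as the new claim about $P_i$.

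Distinct polynomials of degree at most $2h$ agree on at most $2h$ points. So each of the $h$ reductions turns a false claim into a true one, without a failed test, with probability at most $4h/|\mathbb F|$. The total error is at most $1/2$.

The last claim concerns one value of $P_0$, which is affine in $\sigma$ over $\mathbb F_2$. It amounts to $\log|\mathbb F|\le4B$ linear claims, whose coefficients are computable in polynomial time. Pass them to $\mathcal P_d$. The reductions add $O(h^2)$ rounds and polylogarithmically many bits.

If $\Pi$ accepts $\sigma$, the word $\operatorname{Enc}_d(\sigma)$ and the honest prover always succeed. If $\Pi$ is unsatisfiable, apply the analysis to $\sigma=\operatorname{Dec}_d(y)$. The verifier rejects with probability at least $\eta=\frac12(\kappa/16)^d$. ∎

## B. Proof of Lemma 2.3

For a partial transcript $\tau$ of one audit, let $\omega(\tau)$ be the largest achievable probability of accepting $y$ from $\tau$. For the parallel transcripts $\tau_1,\dots,\tau_\lambda$, consider
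$$\Phi=\prod_{i=1}^\lambda\frac{1+\omega(\tau_i)}2.$$
A message cannot increase any factor. Coin tosses preserve the expectation of each factor and are independent across audits. Hence $\Phi$ is a supermartingale.

Initially $\Phi\le(1-\eta/2)^\lambda$. At the end $\Phi=2^{-Z}$, where $Z$ is the number of rejecting audits. Markov's inequality gives
$$\Pr\{Z\le\eta\lambda/2\}\le(2/e)^{\eta\lambda/2}.$$

Call an audit a *repeat* if its position is also read by an audit of smaller index. Given the positions of those audits, this has probability at most $2^d\lambda/M=o(1)$. The probability of at least $\eta\lambda/4$ repeats is therefore at most
$$2^\lambda(2^d\lambda/M)^{\eta\lambda/4}\le2^{-\lambda}.$$
Outside these two events, at least $\eta\lambda/4$ rejecting audits are not repeats. Their positions are distinct. ∎

## C. Proof of Lemma 2.5

If a $\Delta\times\Delta$ matrix has rank below $\Delta/2$, then more than $\Delta/2$ of its rows lie in the span of the preceding rows, and each of those spans has dimension below $\Delta/2$. For a uniform matrix, this has probability at most $2^{\Delta}2^{-\Delta^2/4}$. So a uniform $A$ has, in expectation, at most
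$$n^{2\Delta}\,2^{\Delta-\Delta^2/4}<1$$
submatrices of rank below $\Delta/2$.

Fix the rows of $A$ one at a time, keeping the conditional expectation below one. There are at most $2^n$ candidates for each row and at most $4^n$ submatrices. For each submatrix, the conditional probability of low rank depends only on the number and rank of its fixed rows. It can be computed exactly in polynomial time, because a new uniform row leaves rank $k$ unchanged with probability $2^{k-\Delta}$ and otherwise raises it by one. The construction takes time $2^{O(n)}$. ∎

## D. Proof of Theorem 3.2

Assume $V^{\rm cen}>0$, and let $a(o)$ maximize $w(o,\cdot)$. Draw $\mathbf o$ with probability $w(o,a(o))/V^{\rm cen}$ and put $\mathbf u=a(\mathbf o)$. Let $\nu$ be their joint law. Entropies below are in base $q$.

Build the chain from the bottom. Given the set $S_{k-1}$ of the first $k-1$ players, choose $p_k\notin S_{k-1}$ to maximize
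$$H(\mathbf o^{p_k}\mid\mathbf o^{S_{k-1}},\mathbf u^{S_{k-1}}).$$
This requires $O(n^2)$ entropies, each computed from a table of size at most $N$. Define
$$l_k=H(\mathbf u^{p_k}\mid\mathbf o^{S_k},\mathbf u^{S_{k-1}}),\qquad h_k=H(\mathbf o\mid\mathbf o^{S_k},\mathbf u^{S_k}).$$

Let player $p_k$ draw its action from $\nu(u^{p_k}\mid o^{S_k},u^{S_{k-1}})$, acting arbitrarily when the condition has probability zero. Fixing the random seeds gives valid decision rules. Thus, by $w\ge0$ and Jensen's inequality,
$$V(\prec)\ \ge\ V^{\rm cen}\,\mathbb E_\nu\prod_k\nu(\mathbf u^{p_k}\mid\mathbf o^{S_k},\mathbf u^{S_{k-1}})\ \ge\ V^{\rm cen}\,q^{-\sum_kl_k}.$$

It remains to bound $\sum_kl_k$. By subadditivity, the entropy maximized at step $k$ is at least $h_{k-1}/(n-k+1)$. Since $\mathbf u$ is a function of $\mathbf o$, the chain rule gives
$$h_k\le\frac{n-k}{n-k+1}\,h_{k-1}-l_k.$$
Divide by $n-k$ and sum over $k<n$ to obtain
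$$\sum_{k<n}\frac{l_k}{n-k}\le\frac{h_0}n\le1.$$
Also $0\le l_k\le1$ and $l_n=0$. The function $\psi(z)=\max\{0,1-n/(ez)\}$ is nondecreasing, so
$$\sum_kl_k\ \le\ \frac ne\sum_{k<n}\frac{l_k}{n-k}+\sum_{k<n}\psi(n-k)\ \le\ \frac ne+\int_{n/e}^n\Bigl(1-\frac n{ez}\Bigr)dz\ =\ \Bigl(1-\frac1e\Bigr)n.\qquad∎$$
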